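# How Small Can the Shared Data Pool Be? A Square-Root Law for Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ye observed that pooling about 1% of the data once can greatly accelerate distributed learning. This paper determines how much data must be pooled. We consider $n$ observations split arbitrarily among agents, $p$ parameters, and any convex Lipschitz loss. We prove three results. First, with a random pool of $m\ge p$ observations and $T$ rounds of subgradient aggregation, the optimization error can be reduced to
$$\tilde O\Big(\frac{\sqrt p}{m}\Big(\frac mp\Big)^{2^{-T-1}}\Big).$$
This requires no smoothness, strong convexity, or similarity between agents. Second, for every fixed $T$ this rate is optimal, up to logarithms, among all protocols with messages of $\tilde O(p)$ bits. Third, once $p$ exceeds a power of $\log n$, neither polylogarithmically many rounds nor a hand-picked pool improves on $\sqrt p/m$ by more than logarithmic factors. Hence, up to logarithms, sharing a fraction $\sqrt{p/n}$ of the data is necessary and sufficient to reach the statistical accuracy $n^{-1/2}$ in polylogarithmically many rounds, and $O(\log\log n)$ rounds are then enough. The algorithm samples from a pool-based surrogate instead of minimizing it.

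## 1. Introduction

In distributed learning, the agents' data may differ arbitrarily, and reconciling them can take many rounds of communication. Centralizing all the data removes this cost but is often infeasible. Zhu and Ye (2022) proposed a compromise: sample a small pool of observations once, show it to everyone, and keep the rest local. They reported large speedups from pools of 1% to 5%. Their theory explains how the local Hessians affect particular algorithms. It does not say how large the pool must be, or what the best algorithm could do with it.

We answer both questions for convex Lipschitz losses, a class that includes support vector machines, quantile regression and logistic regression. On its own, a pool of $m$ observations gives error $m^{-1/2}$. We show that each round of communication replaces the current error by its geometric mean with $\sqrt p/m$, and that no protocol does substantially better. The pool needed to match centralized learning falls from $n$ observations to $n^{2/3}p^{1/3}$ after one round, and to $\sqrt{np}$ after $\log\log n$ rounds. Polylogarithmically many further rounds do not reduce it.

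Thus, when $n$ is much larger than $p$, a vanishing fraction of shared data removes almost all of the communication cost of heterogeneity and ill-conditioning.

## 2. Literature Review

**Preconditioning with a subsample.** Shamir et al. (2014), Jordan et al. (2019) and Hendrikx et al. (2020) minimize a subsampled objective corrected by the full gradient. Hendrikx et al. explicitly suggest a uniform pool for heterogeneous data. These analyses compare Hessians, and their guarantees depend on the conditioning of the problem. We use the same kind of surrogate, together with the three-point argument of Bregman gradient methods (Lu et al. 2018).

**Variance reduction.** Mahdavi et al. (2013) and Lee et al. (2017) combine samples with occasional full gradients for smooth losses. The best general tradeoff we know is due to Jin et al. (2025). For $L$-smooth losses with a $\mu$-strongly convex average, $\tilde O(m)$ reused samples and $\tilde O(1+\sqrt{L/(\mu m)})$ full gradients suffice. After smoothing and regularizing a Lipschitz problem, this gives accuracy $n^{-1/2}$ in $\tilde O(\sqrt{n/m})$ rounds. That is $\tilde O((n/p)^{1/4})$ rounds at $m=\sqrt{np}$, and it is polylogarithmic only when $m=\tilde\Omega(n)$. Cutting-plane methods need no pool but take $\tilde O(p)$ rounds.

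**Particular nonsmooth problems.** Subsampling is classical for linear programming (Clarkson 1995) and quantile regression (Portnoy and Koenker 1997). Chen et al. (2019) refine a pilot quantile estimator in few rounds, under assumptions on the noise density. For the median of a randomly ordered stream, a square-root recursion gives $\Theta(\log\log n)$ passes with polylogarithmic memory (Guha and McGregor 2009, Chakrabarti et al. 2008). Our recursion is a counterpart of theirs for general convex problems, and our first hard instance adapts the nested median constructions of that literature.

**Differential privacy.** Our sampling step is the regularized exponential mechanism of Gopi et al. (2022), and $\sqrt p/m$ is the private optimization rate of Bassily et al. (2014). That privacy implies generalization is also known (Dwork et al. 2015). Our contribution is to apply this implication to Bregman divergences, where it replaces Hessian concentration. We claim no privacy guarantee for the pool.

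**Lower bounds.** Arjevani and Shamir (2015) bound the number of rounds for structurally restricted algorithms, and Ghadiri et al. (2024) bound total communication. Neither considers a shared pool. We use pointer chasing (Nisan and Wigderson 1993), with an induction close to that of Yehudayoff (2020), and a thresholded chain in the style of Woodworth and Srebro (2016).

Section 3 states the upper and lower bounds. Section 4 discusses implementation, regularized models and shuffled data. Section 5 concludes. Proofs are in the Appendix.

## 3. Theory

There are $b$ agents, who hold an arbitrary partition of $n$ observations. Observation $j$ has loss $f_j$, and a decision maker wants to solve
$$\min_{\beta\in\mathcal K}\ F(\beta)=\frac1n\sum_{j=1}^n f_j(\beta).\tag{1}$$

**Assumption 3.1.** *The set $\mathcal K$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^p$ with nonempty interior. Each $f_j:\mathbb R^p\to\mathbb R$ is convex and 1-Lipschitz.*

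Other radii and Lipschitz constants follow by rescaling. The main example is a linear model, $f_j(\beta)=f(x_j^\top\beta,y_j)$. For such models with independent observations, the worst-case statistical error is of order $n^{-1/2}$, which is therefore our target accuracy.

An **$(m,T,B)$-protocol**, with $B\ge1$, has three stages.

1. A pool of $m$ observations is drawn independently and uniformly from all $n$, and is shown to everyone.
2. In each of $T$ rounds, the decision maker sends arbitrary messages. The agents then reply simultaneously, with $Bp$ bits each.
3. The decision maker, who has no other data, outputs $\hat\beta\in\mathcal K$.

Computation and shared randomness are unrestricted. The *error* is $\mathbb EF(\hat\beta)-\min_{\mathcal K}F$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(mn)$. Define
$$\varepsilon_T(m)=\frac{\sqrt p}{m}\Big(\frac mp\Big)^{2^{-T-1}}.$$
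Table 1 summarizes the results.

| Rounds $T$ | Optimal error | Pool needed for error $n^{-1/2}$ |
|---|---|---|
| $0$ | $m^{-1/2}$ | $n$ |
| $1$ | $p^{1/4}m^{-3/4}$ | $n^{2/3}p^{1/3}$ |
| $2$ | $p^{3/8}m^{-7/8}$ | $n^{4/7}p^{3/7}$ |
| $\log\log n$ to $\operatorname{polylog}n$ | $p^{1/2}m^{-1}$ | $\sqrt{np}$ |

*Table 1. Worst-case rates up to logarithms, in the parameter ranges stated below.*

### 3.1. A motivating example

The following heuristic explains the exponents. Let $p=1$ and $f_j(\beta)=|\beta-y_j|$, so that we seek a median. The pool locates it to within a fraction $\gamma\approx m^{-1/2}$ of the data. One round reveals the exact rank of this estimate. It remains to move across a fraction $\gamma$ of the data, and the pool has about $m\gamma$ points there. Their count fluctuates by $\sqrt{m\gamma}$, so the new rank error is $\sqrt{\gamma/m}$. Repetition drives the error to $1/m$ doubly exponentially fast.

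In higher dimension, Bregman divergences take the place of ranks. Fix measurable subgradients $g_j$ of $f_j$, and put
$$D_j(\beta,v)=f_j(\beta)-f_j(v)-\langle g_j(v),\beta-v\rangle\ge0 .$$
Let $g$ and $D$ be the averages of $g_j$ and $D_j$ over all $n$ observations.

We need the pool to estimate $D$ with small *relative* error at the next iterate, although that iterate depends on the pool. A covering argument would leave an additive error of order $p/m$. Instead we randomize the iterate, so that replacing one pooled observation changes its density by a factor close to one.

### 3.2. Upper bound

**Algorithm 1 (Sampled preconditioning).**

1. Split the pool into batches $S_0,\dots,S_T$ of size $s=\lfloor m/(T+1)\rfloor$. Set $\omega=\sqrt{p\ln m}/s$.
2. Run one pass of projected stochastic subgradient descent on $S_0$, with step $2/\sqrt s$. Let $\beta_0$ be a uniformly random one of the $s$ points at which a subgradient was taken.
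3. For $t=1,\dots,T$:
   - Broadcast $\beta_{t-1}$. Each agent rounds each of its vectors $g_j(\beta_{t-1})$ to a grid of mesh $m^{-2}p^{-1/2}$ and returns their sum. Let $\tilde g_t$ be the total divided by $n$.
   - Set $\eta_t=\frac14(p/m)^{2^{-t-1}}$, $\ \lambda_t=30\omega/\eta_t$ and $k_t=\lambda_t\eta_t^2s^2/(225\ln m)$.
   - Draw $\beta_t$ from the density on $\mathcal K$ proportional to $e^{-k_tU_t}$, where
$$U_t(\beta)=\langle\tilde g_t,\beta\rangle+\frac{1+\eta_t}{s}\sum_{j\in S_t}D_j(\beta,\beta_{t-1})+\frac{\lambda_t}{2}\|\beta\|^2.\tag{2}$$
4. Output $\beta_T$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $m\ge\max\{p,T+1,3\}$. Algorithm 1 is an $(m,T,O(\log(mn)))$-protocol. For every number of agents and every partition of the data, its error is at most*
$$200\,(T+1)\sqrt{\ln m}\ \varepsilon_T(m).$$

The bound contains no condition number and no measure of heterogeneity. It also does not require a linear model.

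### 3.3. Lower bounds

Algorithm 1 asks the agents only for subgradients. Exact local solves, as in ADMM, might seem more powerful. The next theorem shows that no local computation improves the exponent.

A *two-agent LAD instance* is a least absolute deviations problem split between two agents. Here $\mathcal K$ is the unit ball, $f_j(\beta)=|x_j^\top\beta-y_j|$, and $\|x_j\|\le1$. Below, $C$ is a sufficiently large absolute constant.

**Theorem 3.3.** *Let $m\ge p$. Every $(m,T,B)$-protocol has error at least*
$$\frac{\varepsilon_T(m)}{\big(CB(T+1)\big)^{11(T+1)}}$$
*on some two-agent LAD instance with $n$ observations, provided this quantity is at least $\sqrt p/n$.*

For fixed $T$ and polylogarithmic $B$, this matches Theorem 3.2 up to logarithms. The next bound decays only polynomially in $T$, and it lets the agents choose what to share.

**Theorem 3.4.** *Let $m\ge p$, put $\ell=\ln(mB(T+2))$, and suppose $p\ge C(T+2)^3\ell$. Allow each agent to put up to $m$ of its observations into the pool, chosen by any rule. Every protocol with $T$ subsequent rounds of $Bp$-bit replies has error at least*
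$$\frac{1}{CB(T+2)^8\ell^{3/2}}\cdot\frac{\sqrt p}{m}$$
*on some two-agent LAD instance with $n$ observations, provided this quantity is at least $\sqrt p/n$.*

### 3.4. The square-root law

**Corollary 3.5.** *Let $p\le n^{1-c}$ for a fixed $c>0$, and let $C\log n\le B\le\operatorname{polylog}n$. Consider protocols that guarantee error $n^{-1/2}$ under Assumption 3.1.*

*(a) For each fixed $T$, the smallest sufficient pool has size*
$$\tilde\Theta\Big(p\,(n/p)^{1/(2-2^{-T})}\Big).$$

*(b) A pool of size $O(\sqrt{np\log n}\,\log\log n)$ suffices with $T=\lceil\log_2\log_2n\rceil$ rounds.*

*(c) If $T\le\operatorname{polylog}n$ and $p$ exceeds a sufficiently large power of $\log n$, then $\tilde\Omega(\sqrt{np})$ shared observations are necessary, however the agents select them.*

The critical shared fraction is therefore $\sqrt{p/n}$. For the Year Prediction data used by Zhu and Ye, with $n=463{,}715$ and $p=90$, this expression equals 1.4%. The comparison ignores constants and logarithms, and indicates scale only.

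## 4. Algorithm Design

### 4.1. Implementation

Algorithm 1 uses a one-time random pool, as the meta-algorithm of Zhu and Ye does. Afterwards the decision maker needs only sums of vectors, so the iterates do not depend on the partition. With a shared random seed, it is enough to broadcast $\tilde g_t$, since each agent can then reproduce $\beta_t$.

The density in step 3 is log-concave. For standard domains such as a ball, it can be sampled to total variation accuracy $m^{-2}$ in polynomial time (Lovász and Vempala 2007). This adds $O(m^{-2})$ to each step of our recursion and changes only constants.

### 4.2. Regularized models

The same pool size appears when the objective has a ridge penalty.

**Proposition 4.1.** *Let Assumption 3.1 hold, with $0<\mu\le1$ and $m\ge16$. With $\lambda_t=\mu$ and suitable $\eta_t$, Algorithm 1 minimizes $F+\frac\mu2\|\cdot\|^2$ over $\mathcal K$ in $O(\log\log m)$ rounds, with error*
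$$O\Big(\frac{p\,\ln m\,(\log\log m)^2}{\mu m^2}\Big).$$

The usual statistical accuracy for this problem is $1/(\mu n)$. It is again reached at $m=\tilde O(\sqrt{np})$, whatever the value of $\mu$.

### 4.3. Shuffled data

Sharing is needed only because a local data set may be unrepresentative.

**Corollary 4.2.** *Let Assumption 3.1 hold, and split the data uniformly at random into $b$ equal parts, where $b\le\sqrt{n/p}\,/(C\sqrt{\log n}\log\log n)$. Then one agent, acting as decision maker, reaches expected error $n^{-1/2}$ in $O(\log\log n)$ rounds with no data sharing.*

## 5. Conclusions

For convex Lipschitz learning, about $\sqrt{np}$ shared observations are necessary and sufficient to reach statistical accuracy in few rounds, under arbitrary heterogeneity. We also found the optimal exponent for every fixed number of rounds.

These are worst-case results with unoptimized constants. They do not analyze the particular ADMM variants of Zhu and Ye, and smaller pools can suffice for smooth, well-conditioned problems.

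Three questions remain. First, when $T$ grows but stays below $\log\log n$, our bounds can differ by a factor $\exp(O((\log\log n)^2))$. Second, we do not determine the tradeoff for polynomially many rounds. Third, Theorem 3.4 covers every choice of real observations, but not synthetic ones.

# Appendix

## A. Proofs for Section 3

### A.1. Proof of Theorem 3.2

We first prove two properties of the sampling step, then analyze one round, and finally solve the recursion.

We use the following standard fact (Bobkov and Ledoux 2000, with Herbst's argument in Ledoux 2001, Chapter 5). Let $\nu\propto e^{-V}$ be a probability measure on a convex body, with $V$ $\sigma$-strongly convex. If $h$ is $G$-Lipschitz and $\int h\,d\nu=0$, then
$$\int e^{\theta h}\,d\nu\le e^{\theta^2G^2/(2\sigma)}\qquad\text{for all }\theta\in\mathbb R.\tag{3}$$

**Part 1. Two properties of the sampling step.**

**Lemma A.1.** *Let $\nu\propto e^{-V}$ and $\nu'\propto e^{-V-h}$ be probability measures on $\mathcal K$, where $V$ is $\sigma$-strongly convex and $h$ is $G$-Lipschitz. Let $m\ge3$ and $0<\eta\le\frac14$, and suppose $G/\sqrt\sigma\le a:=\eta/(3\sqrt{\ln m})$. Then every measurable $\varphi:\mathcal K\to[0,8]$ satisfies*
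$$\int\varphi\,d\nu\le(1+\eta)\int\varphi\,d\nu'+8m^{-2}.$$

*Proof.* Subtract a constant so that $\int h\,d\nu=0$. By (3),
$$\frac{d\nu}{d\nu'}=e^h\int e^{-h}d\nu\le e^{h+a^2/2}.$$
We have $a^2/2\le\eta/8$ and $\ln(1+\eta)\ge7\eta/8$. Hence this ratio is at most $1+\eta$ on $\{h\le3\eta/4\}$. By (3) and Chernoff's bound, the complement has $\nu$-measure at most $\exp(-9\eta^2/(32a^2))=m^{-81/32}\le m^{-2}$. ∎

**Lemma A.2.** *Let $U$ be a finite convex function on $\mathbb R^p$, let $k>0$, and let $\beta$ have density proportional to $e^{-kU}$ on $\mathcal K$. Then $\mathbb E\langle\nabla U(\beta),\beta-\beta^*\rangle\le p/k$ for every $\beta^*\in\mathcal K$.*

*Proof.* For $0<\tau\le1$, put
$$\psi(\tau)=\tau^p\int_{\mathcal K}e^{-kU(\beta^*+\tau(\beta-\beta^*))}\,d\beta .$$
This is the integral of $e^{-kU}$ over $\beta^*+\tau(\mathcal K-\beta^*)\subseteq\mathcal K$, so $\psi(\tau)\le\psi(1)$. The function $U$ is Lipschitz on $\mathcal K$ and differentiable almost everywhere. By dominated convergence, the left derivative of $\psi$ at $1$ is
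$$\int_{\mathcal K}\big(p-k\langle\nabla U(\beta),\beta-\beta^*\rangle\big)e^{-kU(\beta)}\,d\beta,$$
and it must be nonnegative. ∎

**Part 2. One round.**

**Lemma A.3.** *Fix $v,\beta^*\in\mathcal K$, $\lambda>0$, $0<\eta\le\frac14$, and a vector $\tilde g$ with $\|\tilde g-g(v)\|\le m^{-2}$. Let $S=(j_1,\dots,j_s)$ be independent uniform indices. Define $U$ by (2), with $v$ in place of $\beta_{t-1}$, and let $k=\lambda\eta^2s^2/(225\ln m)$. If $\beta$ is drawn from $\nu_S\propto e^{-kU}$ on $\mathcal K$, then*
$$\mathbb E\langle g(\beta)+\lambda\beta,\ \beta-\beta^*\rangle\le\eta D(\beta^*,v)+\frac{225\,\omega^2}{\lambda\eta^2}+\frac{10}{m^2}.$$

*Proof.* Put $\varphi_j(\beta)=D_j(\beta^*,\beta)+D_j(\beta,v)$. Each divergence lies in $[0,4]$ on $\mathcal K$, so $\varphi_j\in[0,8]$. Expanding the definitions gives
$$\langle g_j(\beta)-g_j(v),\beta-\beta^*\rangle=\varphi_j(\beta)-D_j(\beta^*,v).\tag{4}$$
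Let $\varphi$ denote the average of $\varphi_j$ over all observations, and let a subscript $S$ denote an average over the batch. For almost every $\beta$,
$$\nabla U(\beta)=\tilde g+(1+\eta)\big(g_S(\beta)-g_S(v)\big)+\lambda\beta .$$
Together with (4), this yields
$$\begin{aligned}\langle g(\beta)+\lambda\beta,\beta-\beta^*\rangle={}&\langle\nabla U(\beta),\beta-\beta^*\rangle+\langle g(v)-\tilde g,\beta-\beta^*\rangle\\&+\big[(1+\eta)D_S(\beta^*,v)-D(\beta^*,v)\big]\\&+\big[\varphi(\beta)-(1+\eta)\varphi_S(\beta)\big].\end{aligned}$$
By Lemma A.2, the first term has expectation at most $p/k=225\omega^2/(\lambda\eta^2)$. The second is at most $2m^{-2}$. The third has expectation $\eta D(\beta^*,v)$, because $v$ and $\beta^*$ are fixed.

For the fourth term, let $j'$ be an independent uniform index, and let $S'$ be $S$ with $j_i$ replaced by $j'$. Each $D_j(\cdot,v)$ is 2-Lipschitz. The replacement therefore changes $kU$ by a function with Lipschitz constant at most $4k(1+\eta)/s\le5k/s$. Also, $kU$ is $k\lambda$-strongly convex, and
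$$\frac{5k/s}{\sqrt{k\lambda}}=\frac{\eta}{3\sqrt{\ln m}}.$$
Lemma A.1 gives
$$\mathbb E\,\varphi(\beta)=\mathbb E\int\varphi_{j'}\,d\nu_S\le(1+\eta)\,\mathbb E\int\varphi_{j'}\,d\nu_{S'}+\frac8{m^2}.$$
The pair $(S',j')$ has the same law as $(S,j_i)$, so the last expectation equals $\mathbb E\,\varphi_{j_i}(\beta)$. Averaging over $i$ bounds the expectation of the fourth term by $8m^{-2}$. ∎

**Part 3. The recursion.** Let $\beta^*$ solve (1), and define
$$\Gamma(v)=\langle g(v),v-\beta^*\rangle=\big(F(v)-F(\beta^*)\big)+D(\beta^*,v).$$
Both summands are nonnegative on $\mathcal K$, so $\Gamma$ dominates each of them. Write $\Gamma_t=\mathbb E\,\Gamma(\beta_t)$.

Let $w_1,\dots,w_s$ be the points visited in step 2, and let $j_1,\dots,j_s$ be the indices in $S_0$. The usual telescoping of $\|w_i-\beta^*\|^2$ gives
$$\sum_i\langle g_{j_i}(w_i),w_i-\beta^*\rangle\le2\sqrt s.$$
Since $j_i$ is independent of $w_i$, it follows that $\Gamma_0\le2/\sqrt s$.

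The batch $S_t$ is independent of $(\beta_{t-1},\tilde g_t)$, so Lemma A.3 applies conditionally. We have $-\langle\beta,\beta-\beta^*\rangle\le\|\beta^*\|^2/4\le\frac14$. We also have $10m^{-2}\le\omega/\eta_t$, since $\omega\ge1/m$, $m\ge3$ and $\eta_t\le\frac14$. Therefore
$$\Gamma_t\le\eta_t\Gamma_{t-1}+\frac{\lambda_t}4+\frac{225\omega^2}{\lambda_t\eta_t^2}+\frac{\omega}{\eta_t}=\eta_t\Gamma_{t-1}+\frac{16\omega}{\eta_t}.$$

Set $\eta_0=\frac14\sqrt{p/m}$, so that $\eta_{t-1}=4\eta_t^2$ for all $t\ge1$. We claim that $\Gamma_t\le22\omega/\eta_t$. This holds for $t=0$, because $22\omega/\eta_0=88\sqrt{m\ln m}/s\ge2/\sqrt s$. If it holds for $t-1$, then $\Gamma_t\le(22/4+16)\,\omega/\eta_t$, which proves the claim.

Finally, $s\ge m/(2(T+1))$, so
$$\Gamma_T\le88\,\omega\,(m/p)^{2^{-T-1}}\le176\,(T+1)\sqrt{\ln m}\ \varepsilon_T(m).$$
Each coordinate of a reply is an integer multiple of the mesh, of magnitude at most $2n$. It therefore takes $O(\log(mn))$ bits. ∎

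### A.2. A pointer-chasing lemma

Both lower bounds use random instances. It suffices to bound the average error for each fixed value of the protocol's coins, so we take the protocol to be deterministic. We also make all replies public. The agents can then compute the decision maker's messages themselves.

A *pointer system* has layers $1,\dots,R$, with a single node $u_1$ in layer 1. Every node $u$ carries a pointer $z_u\in[K]=\{1,\dots,K\}$. Every node outside the last layer has $K$ distinct successors $u[1],\dots,u[K]$ in the next layer. The *path* is given by $u_{r+1}=u_r[z_{u_r}]$, and the *answer* is $z_{u_R}$.

Take $N$ copies of the system, with all pointers independent and uniform. Agent 1 knows the odd layers and agent 2 knows the even layers. Everyone sees a random variable $W$ with two properties:

- **(W1)** The pointers are independent given $W$.
- **(W2)** For each node $u$, consider the total variation distance between the law of $z_u$ given $W$ and the uniform law. Its expectation, conditional on the pointers of all earlier layers, is at most $1/(16R)$.

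**Lemma A.4.** *There is an absolute constant $C_0\ge256$ with the following property. Suppose the agents send $M$ bits in total over $R-1$ simultaneous rounds, and $K\ge C_0R^4(1+M/N)$. Let $A_1,\dots,A_N\subseteq[K]$ be functions of $W$ and the messages, each of size at most $K/8$. Then the expected fraction of copies $i$ whose answer lies in $A_i$ is at most $1/4$.*

*Proof.* Choose $C_0$ so that the hypothesis implies
$$\frac{M/N+R\log_2K}{K}\le\frac1{(16R)^2}.\tag{5}$$
Let $Z_t$ consist of $W$, the first $t$ rounds of messages, and the first $t$ path pointers of every copy. Each item added at time $t$ is a function of $Z_{t-1}$ and one agent's pointers. By (W1) and induction, the two agents' pointers are independent given $Z_t$.

Let $d_t$ be the expected total variation distance from uniform of the law of $z_{u_{t+1}}$ given $Z_t$, averaged over the copies. By (W2), $d_0\le1/(16R)$.

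Fix $t\ge1$. Let $Q$ be the round-$t$ message of the agent who owns layer $t+1$. By conditional independence, this agent's pointers have the same law given $Z_t$ as given $(Z_{t-1},Q)$. In a fixed copy, $u_t$ is determined by $Z_{t-1}$. Let $e_a\in[0,1]$ be the distance from uniform of the law of $z_{u_t[a]}$ given $(Z_{t-1},Q)$.

This copy contributes $\mathbb E\,e_{z_{u_t}}$ to $d_t$. The pointer $z_{u_t}$ belongs to the other agent, so it is independent of $Q$ given $Z_{t-1}$. Replacing its conditional law by the uniform law gives
$$d_t\le d_{t-1}+\mathbb E\,\operatorname{avg}e_a,\tag{6}$$
where the average is over all copies and all $a\in[K]$.

Bound $e_a$ by the triangle inequality through the law of the same node's pointer given $W$. The distance from that law to uniform has expectation at most $1/(16R)$ by (W2), because $u_t[a]$ is determined by earlier layers.

For the remaining distance, use (W1). Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Summed over the $NK$ distinct nodes $u_t[a]$, the expected marginal relative entropies are therefore at most
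$$I(\text{all pointers};\,Z_{t-1},Q\mid W)\le M+NR\log_2K .$$
By Pinsker's inequality, Jensen's inequality and (5), the remaining distance averages at most $1/(16R)$.

Thus (6) gives $d_t\le d_{t-1}+1/(8R)$, and so $d_{R-1}\le1/8$. The sets $A_i$ are determined by $Z_{R-1}$. The fraction in question is therefore at most $1/8+1/8$. ∎

### A.3. Proof of Theorem 3.3

We place one pointer system in each coordinate. Set
$$R=T+1,\quad N=p,\quad M=2TBp,\quad K=\lceil C_0R^4(1+2TB)\rceil,\quad\delta=\frac1{32RK}.$$
Since $K=O(BR^5)$, we can choose $C$ so that $(CBR)^{-11R}\le\frac14(\delta/K)^R$. For $1\le r\le R+1$, define
$$\rho_r=\frac nm\Big(\frac mp\Big)^{2^{1-r}}\delta^{\,r-1}.$$
Then $\rho_1=n/p$ and $\rho_{r+1}\le\delta\rho_r$. Moreover, $\rho_{R+1}=n\,\varepsilon_T(m)\,\delta^R/\sqrt p\ge2$ by the proviso of the theorem.

Let $n_r$ be the largest even integer not exceeding $\rho_r$, so that $n_r\ge\rho_r/2$. For $r\le R$, put
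$$q_r=n_r-Kn_{r+1}\ \ge\ \rho_r/4\ \ge\ Kn_{r+1}.$$

**Part 1. The instance.** For coordinate $i$, all observations have $x$ equal to the $i$th standard basis vector. We specify their responses $y$.

Take a $K$-ary tree of intervals. Its root, in layer 1, is $[-p^{-1/2},p^{-1/2}]$. Each interval is split into $K$ equal children, ordered from left to right. Layers $1,\dots,R$ form the pointer system, and the nodes of layer $R+1$ are leaves.

- Each leaf has $n_{R+1}$ responses at its midpoint, held by agent 1.
- A node $u$ in layer $r\le R$ has $q_r$ responses, held by the owner of that layer. With $\sigma_u=(K+1-2z_u)n_{r+1}$, it puts $(q_r+\sigma_u)/2$ of them at its left endpoint and $(q_r-\sigma_u)/2$ at its right endpoint.

These counts are nonnegative integers. The subtree of a layer-$r$ node contains exactly $n_r$ observations. Complete the data set with $n-pn_1$ observations equal to $(0,0)$.

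Consider the slope of $nF$ in coordinate $i$. We claim that, inside the interval of a path node, the observations outside its subtree contribute total slope zero. This is clear for the root. Inside child $a$ of a path node $u$ in layer $r$, the responses of $u$ contribute $\sigma_u$, and the sibling subtrees contribute $(2a-K-1)n_{r+1}$. These cancel when $a=z_u$, which proves the claim.

Let $\beta_i^*$ be the midpoint of the leaf selected by the answer. The slopes on its two sides are $\pm n_{R+1}$, and $\|\beta^*\|\le1$. By convexity,
$$F(\beta)-F(\beta^*)\ge\frac{n_{R+1}}n\sum_{i=1}^p|\beta_i-\beta_i^*|.\tag{7}$$

**Part 2. The pool reveals little.** Let $W$ be the pool, with each observation tagged by its node. The number of observations at a node does not depend on any pointer. Given the tags, the draws are independent, and a draw from $u$ depends only on $z_u$. This gives (W1).

A draw from a layer-$r$ node is at the left endpoint with probability $(1+\sigma_u/q_r)/2$. Its relative entropy from a fair coin is at most $(Kn_{r+1}/q_r)^2$. The expected number of such draws is $mq_r/n$. Hence
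$$I(z_u;W)\le\frac{mK^2n_{r+1}^2}{nq_r}\le\frac{4K^2m\rho_{r+1}^2}{n\rho_r}=4K^2\delta^{r+1}\le\frac1{(16R)^2}.$$
The posterior of $z_u$ depends only on the draws from $u$, and these are independent of all other pointers. Pinsker's inequality now gives (W2).

**Part 3. The error.** If $|\hat\beta_i-\beta_i^*|<p^{-1/2}K^{-R}$, then $\hat\beta_i$ lies in the interior of the correct leaf and identifies the answer. By Lemma A.4, this fails for at least half of the coordinates in expectation. By (7), the expected error is at least
$$\frac{\rho_{R+1}}{2n}\cdot\frac p2\cdot\frac{1}{\sqrt p\,K^R}=\frac14\Big(\frac\delta K\Big)^R\varepsilon_T(m).\qquad∎$$

### A.4. Proof of Theorem 3.4

We count the formation of the pool as one more round of messages and take $W$ to be trivial.

**Part 1. Parameters.** Set $R=T+2$ and $\tau=1/(32R)$. For absolute constants $C_1$ and $C_2$, chosen in that order, put
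$$d=\lceil C_2R^2\ell\rceil,\qquad N=\Big\lfloor\frac p{Rd}\Big\rfloor,\qquad K=\Big\lceil\frac{C_1R^4(TB+\ell)\,m}{N}\Big\rceil,\qquad h=\frac1{\sqrt{NR}}.$$
The hypothesis on $p$ gives $N\ge1$, and therefore $\ln K=O(\ell+\ln C_1)$.

Each observation below takes one of at most $2pK^2+1$ values. The pool and the replies can thus be encoded in
$$M\le2TBp+O\big(m(\ell+\ln C_1)\big)$$
bits. Since $N\le p\le m$, a large $C_1$ ensures that $K\ge C_0R^4(1+M/N)$.

A large $C_2$ then gives $d\ge4\tau^{-2}\ln K$. By Hoeffding's inequality for random sign vectors and a union bound, there are unit vectors $c_1,\dots,c_K\in\mathbb R^d$ with $|\langle c_a,c_{a'}\rangle|\le\tau$ for $a\ne a'$.

**Part 2. The instance.** Each layer $r\ge2$ has nodes $1,\dots,K$, and a pointer names a node of the next layer. Each of the $N$ copies has its own blocks $w_1,\dots,w_R\in\mathbb R^d$ of coordinates of $\beta$. Associate an affine function with each node $u$:
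$$L_u(\beta)=\begin{cases}\frac12\big(h-\langle c_{z_u},w_1\rangle\big)&\text{if $u$ is in layer 1},\\[2pt]\frac12\big(\langle c_a,w_{r-1}\rangle-\langle c_{z_u},w_r\rangle-2\tau h\big)&\text{if $u$ is node $a$ of layer } r\ge2.\end{cases}$$
On the unit ball, $|L_u|+|L_u+2|=2(L_u)_++2$. The left side is the loss of two LAD observations. Give $\lfloor n/(2NRK)\rfloor$ copies of this pair to the owner of $u$, and pad the data set with observations $(0,0)$.

Since $NRK=O(BR^6\ell m)$, the proviso of the theorem gives $n\ge2NRK$. Thus, on the unit ball,
$$F=\text{const}+\gamma\sum_u(L_u)_+,\qquad\text{where }\gamma\ge\frac1{2NRK}.$$
Set $w_r=h\,c_{z_{u_r}}$ in every copy. This point has norm one. It makes every $L_u$ nonpositive: path nodes by direct substitution, and all other nodes by near-orthogonality. Hence $F-\min F=\gamma\sum_u(L_u)_+$.

**Part 3. The error.** In a copy with answer $a^*$, summing along the path gives
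$$\sum_{r=1}^R(L_{u_r})_+\ge\tfrac12\big(h-2\tau hR-\langle c_{a^*},w_R\rangle\big).$$
This is at least $7h/32$ unless $a^*$ belongs to $A=\{a:\langle c_a,w_R\rangle>h/2\}$.

The output lies in the unit ball, so at most $N/4$ copies have $\|w_R\|^2>4Rh^2=4/N$. In any other copy,
$$\frac{|A|^2h^2}4\le\Big\|\sum_{a\in A}c_a\Big\|^2\|w_R\|^2\le\big(|A|+\tau|A|^2\big)\,4Rh^2 .$$
Therefore $|A|\le32R\le K/8$. Apply Lemma A.4 with these sets, using the empty set for the copies of large norm. In expectation, at least $N/2$ copies have $a^*\notin A$.

Using $K=O(BR^5\ell m/N)$ and $N=\Omega(p/(R^3\ell))$, the expected error is at least
$$\gamma\cdot\frac N2\cdot\frac{7h}{32}=\Omega\Big(\frac1{R^{3/2}K\sqrt N}\Big)=\Omega\Big(\frac{\sqrt p}{BR^8\ell^{3/2}m}\Big).\qquad∎$$

### A.5. Proof of Corollary 3.5

Let $m_T=p(n/p)^{1/(2-2^{-T})}$, so that $\varepsilon_T(m_T)=n^{-1/2}$. For $A\ge1$,
$$\varepsilon_T(Am_T)\le(An)^{-1/2}\qquad\text{and}\qquad\varepsilon_T(m_T/A)\ge(A/n)^{1/2}.$$
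Take $A$ to be a large power of $\log n$. Theorems 3.2 and 3.3 then give (a). Their hypotheses hold for large $n$, because $m_T/A\ge p$ and $n^{-1/2}\ge\sqrt p/n$. Smaller pools cannot do better, since a protocol may ignore part of its pool.

For (b), the stated $T$ gives $(m/p)^{2^{-T-1}}\le2$ whenever $m\le n$, and Theorem 3.2 applies. For (c), apply Theorem 3.4 with $m=\lfloor\sqrt{np}/A\rfloor$. ∎

## B. Proofs for Section 4

### B.1. Proof of Proposition 4.1

Let $\beta^*$ minimize $F_\mu=F+\frac\mu2\|\cdot\|^2$ over $\mathcal K$. Now define
$$\Gamma(v)=\langle g(v)+\mu v,v-\beta^*\rangle=F_\mu(v)-F_\mu(\beta^*)+D(\beta^*,v)+\tfrac\mu2\|v-\beta^*\|^2 .$$
On $\mathcal K$, this is at most $4$ and dominates both the error and $D(\beta^*,v)$. Put $\theta=226\,\omega^2/\mu$, which is at least $m^{-2}$. Lemma A.3 with $\lambda=\mu$ gives
$$\Gamma_t\le\eta_t\Gamma_{t-1}+\theta/\eta_t^2 .$$
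Set $A_0=64m^2$, $A_t=\max\{64,2A_{t-1}^{2/3}\}$ and $\eta_t=A_{t-1}^{-1/3}\le\frac14$. Induction gives $\Gamma_t\le A_t\theta$.

Until $A_t$ reaches $64$, we have $A_t/8=(A_{t-1}/8)^{2/3}$. Hence $A_T=64$ for some $T=O(\log\log m)$. The error is then at most $64\theta=O\big(p\ln m\,(T+1)^2/(\mu m^2)\big)$. ∎

### B.2. Proof of Corollary 4.2

Agent 1 holds a uniformly random subset of size $n/b$. It can simulate $m\le n/b$ independent uniform draws from the whole data set as follows. Suppose $k$ distinct observations have been drawn so far. With probability $k/n$ it repeats a uniformly chosen one of them, and otherwise it takes a uniformly chosen unused observation of its own.

Given this pool, Algorithm 1 does not depend on the partition, so Theorem 3.2 applies. The bound on $b$ makes the pool large enough for error $n^{-1/2}$ with $T=\lceil\log_2\log_2n\rceil$. ∎
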